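\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Cc{\mathcal{C}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Time-invariant regressors and many latent groups]{Time-Invariant Regressors in Panel Quantile Regression with Many Latent Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much can be learned from variation between individuals when the fixed effects take at most $K$ values and are arbitrarily related to the regressors. We find the minimax rate for the coefficient of a continuous time-invariant regressor in a quantile regression with $n$ individuals and $T$ periods. The result is sharp up to constants, jointly in $n$, $T$ and $K$, for $T\ge\min(2K-1,\log n)$ and $K\le n^{1-\kappa}$ with any fixed $\kappa>0$. The rate is $T^{-1/2}n^{-1/(4K-2)}$ for fixed $K$ and $K^2T^{-1/2}(\log n)^{-3/2}$ for $K\ge\log n$. Uniformly consistent estimation is possible if and only if $K=o(T^{1/4}(\log n)^{3/4})$. If the effects only lie within $\eta$ of $K$ values, the rate increases by $K^2\eta$. The lower bound holds for Gaussian errors with known variance. It is attained under unknown heteroskedastic errors, without instruments, group separation or knowledge of $K$.
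\end{abstract}
\maketitle

\section{Introduction}

Fixed effects allow a researcher to control for unobserved individual characteristics without saying how they relate to the regressors. The price is that all variation between individuals is discarded. Coefficients of time-invariant regressors are not identified, and those of slowly moving regressors are poorly estimated. The classical remedies restrict the dependence between effects and regressors or require instruments; see Mundlak (1978), Hausman and Taylor (1981) and, for quantiles, Chetverikov, Larsen and Palmer (2016).

Grouped fixed effects leave this dependence free and restrict the number $K$ of values that the effects can take. The approach was developed by Hahn and Moon (2010), Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016), and was brought to quantile regression by Gu and Volgushev (2019). The model of the last paper is a submodel of the usual fixed effects model. Its gain in precision comes from comparing individuals in the same group, that is, from recovering between variation. Gu and Volgushev prove an oracle property for a fixed number of separated groups and regressors that vary over time. They leave open what can be achieved uniformly, and what happens when the groups are only approximate. Their application selects between 16 and 20 groups for 51 states.

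With $K=1$ all between variation is usable, and with $K=n$ none is. The present paper describes what happens in between. We isolate the question by studying the coefficient of a time-invariant regressor, for which the group structure is the only source of identification. Our main result is that the minimax error is of order
\begin{equation}\label{eq:order}
K^2\eta+\frac1{\sqrt T}\times
\begin{cases}
K^{-1/2}\,(1+K^2/\log n)\;n^{-1/(4K-2)}, & K\le\log n,\\[1mm]
K^2\,(\log n)^{-3/2}, & K\ge \log n,
\end{cases}
\end{equation}
where $\eta\ge0$ bounds the distance of the effects from the $K$ group values. We construct an estimator which attains this rate without knowing $K$. Given a bound on $K$, we also construct uniformly valid confidence sets with diameter of this order. For regressors that do move over time, the result shows when grouping improves on the worst-case rate of the fixed effects estimator.

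Each individual's quantile can be estimated with precision $T^{-1/2}$, so one might expect that about $\sqrt T$ groups can be tolerated. The correct power is $T^{1/4}$, for the reason that makes a vernier scale work. Two sets $A,B$ of $K$ points can have $K^2$ equally spaced differences. A change $\eps W_i$ in the regression function can then be absorbed by replacing an effect in $A$ with an effect in $B$, up to an error of order $\eps/K^2$. The factors involving $n$ in \eqref{eq:order} express that a large cross section can detect such an error even when it is far below $T^{-1/2}$, where individuals cannot be classified. Our procedure therefore classifies no one. We show that the least squares grouped estimator misses the optimal rate.

Several papers relax the standard assumptions on latent groups. Dzemski and Okui (2021) obtain rates under misclassification. Akg\"un and Okui (2025) give inference without separation for parameters defined by the estimated partition. Bester and Hansen (2016) and Hahn et al.\ (2026) allow many groups when membership is known. Bonhomme, Lamadon and Manresa (2022) use a growing number of groups to approximate a fixed effects model in which the common parameter is already identified. The uniform inference of Armstrong, Weidner and Zeleneev (2022) for factor models needs regressors of high rank, which excludes ours. Discrete confounders have also been used for identification by Burauel, Eberhardt and Besserve (2024) and for sensitivity analysis by Jun and Zincenko (2026). We know of no earlier minimax rate for the present problem.

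The closest mathematical results concern finite mixtures. The exponent $1/(4K-2)$ is the one found by Heinrich and Kahn (2018) for estimating a mixing distribution with $K$ atoms. Wu and Yang (2020) attain it by a method of moments and allow $K$ to grow slowly. These authors observe an i.i.d.\ sample from one mixture with a parametric kernel. Here the mixing weights are arbitrary functions of the regressor, the kernel is unknown and differs across individuals, and the dependence on $K$ is the main object. Our lower bound uses moment matching as in those papers and in Cai and Low (2011). Our estimator is built from pairwise tests, following Le Cam (1973), Yatracos (1985) and Birg\'e (2006). The new step is a sharp analysis of how tightly two finite sets can interlace while one of them is translated.

Section 2 describes the procedure and Section 3 states the assumptions and main results. Section 4 discusses computation and two simpler estimators. Section 5 gives a numerical example and Section 6 concludes. The proofs follow the references, in Section 7.

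\section{Methodology}

For $i=1,\dots,n$ we observe a regressor $W_i\in\R^p$ and responses $Y_{i1},\dots,Y_{iT}$. Let $U_i$ collect $W_i$, the effect $\alpha_i$ and any further characteristics of individual $i$, observed or not. The conditional $\tau$-quantile of $Y_{it}$ given $U_i$ is
\begin{equation}\label{eq:model}
q_{it}=\alpha_i+W_i^\top\gamma_0+e_{it}.
\end{equation}
The effects lie in an unknown set $A_0$ with at most $K$ elements, and $|e_{it}|\le\eta$. Exact groups correspond to $\eta=0$. Time-varying covariates are added in Section~\ref{sec:within}. Define
\begin{equation}\label{eq:rate}
r_K=r_{n,T,K}:=\frac1{\sqrt T}\,\max_{\nu=1,\dots,2K-1}\frac{K(2K-\nu)}{\nu^{3/2}}\;n^{-1/(2\nu)}.
\end{equation}
We will show that $r_K+K^2\eta$ has the order \eqref{eq:order}.

Let $\Theta_K$ be the set of candidates $\theta=(g,A)$ with $g\in\R^p$, $A\subset\R$ and $1\le|A|\le K$. A candidate asserts that $x_i:=\alpha_i+W_i^\top\gamma_0$ belongs to $P_i(\theta):=A+W_i^\top g$. We compare two candidates by asking which of the two sets contains $x_i$, without asking which element it is.

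Let $P,P'\subset\R$ be finite, nonempty and disjoint. A \emph{cut} is the midpoint of two consecutive points of $P\cup P'$ that belong to different sets. Put $\chi(y)=1$ if $y$ is closer to $P$ than to $P'$, and $\chi(y)=-1$ if it is closer to $P'$. This function changes sign exactly at the cuts. Hence, if $z_1<\dots<z_\nu$ are the cuts in a closed interval $I$, then
\begin{equation}\label{eq:chi}
\chi(y)=\chi_I\prod_{l=1}^\nu\sgn(y-z_l)\qquad\text{for } y\in I\setminus\{z_1,\dots,z_\nu\}.
\end{equation}
Here $\chi_I$ is the value of $\chi$ immediately to the right of $I$, or near $+\infty$ if $I=\R$.

We will estimate each factor in \eqref{eq:chi} from a separate block of periods. This works well if the cuts are not crowded. List the distances $|y-y'|$, $(y,y')\in P\times P'$, as $d_1\le d_2\le\cdots$. For $h>0$, call $(P,P')$ \emph{$h$-thin} if $d_l\ge lh$ for every $l$. Thin pairs are disjoint.

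The tuning parameters are
\begin{equation}\label{eq:tuning}
t_K:=C_1\sqrt{K\log(2K)/n},\qquad h:=4\eta+C_2\,r_K/K^2 .
\end{equation}
The constants $C_1,C_2$ and $0<\zeta'<\zeta<1$ are fixed in Section~\ref{sec:pfupper}. The periods are divided into disjoint blocks in one of two ways.
\begin{itemize}
\item \emph{Few groups, $2K-1\le\zeta\log n$.} Form $J=2K-1$ blocks of $m=\lfloor T/J\rfloor$ periods, and set $I_i=\R$.
\item \emph{Many groups, $2K-1>\zeta\log n$.} Form $J=\lfloor\zeta'\log n\rfloor$ blocks of $m=\lfloor T/(2J)\rfloor$ periods and a pilot block of $\lceil T/2\rceil$ periods. Let $Q_{i0}$ be the sample $\tau$-quantile of individual $i$ in the pilot block. Set $I_i=[Q_{i0}-w,Q_{i0}+w]$ with $w=J^2h/64$.
\end{itemize}

For each $i$ and each block $l=1,\dots,J$, independently draw $R_{il}$ as the sum of a $\mathrm{Bin}(m,\tau)$ and an independent $\mathrm{Bin}(1,1/2)$ variable. Let $Q_{il}$ be the $R_{il}$-th smallest response in the block, where ranks $0$ and $m+1$ give $-\infty$ and $+\infty$. Set
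\[
\psi_{il}(y):=1-2\cdot\mathbf 1\{Q_{il}\le y\}.
\]
The random rank makes $Q_{il}$ median unbiased for a common $\tau$-quantile of continuous responses.\footnote{Randomized order statistics are a known device for this purpose; see Zieli\'nski (1988). Chernozhukov, Hansen and Jansson (2009) use the exact distribution of signs for inference in quantile regression.}

Given $\theta,\theta'\in\Theta_K$, apply \eqref{eq:chi} to $P=P_i(\theta)$, $P'=P_i(\theta')$ and $I=I_i$. If this pair is $h$-thin and has $\nu\le J$ cuts in $I_i$, let
\[
\phi_i(\theta,\theta'):=\chi_{I_i}\prod_{l=1}^{\nu}\psi_{il}(z_l).
\]
Otherwise let $\phi_i(\theta,\theta'):=0$. The statistic $S_K(\theta,\theta'):=n^{-1}\sum_i\phi_i(\theta,\theta')$ measures the evidence for $\theta$ against $\theta'$. Exchanging the candidates only changes the sign of $\chi$, so $S_K(\theta',\theta)=-S_K(\theta,\theta')$.

\begin{center}
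\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Estimation by pairwise comparison.} Fix $\kappa\in(0,1)$. Let $\bar K$ be the largest integer $k\le n^{1-\kappa}$ with $T\ge\min(2k-1,\log n)$.
\begin{enumerate}
\item For $k=1,\dots,\bar K$, compute the confidence set
\[
\Cc_k:=\Big\{g:\ \inf_{\theta'\in\Theta_k}S_k\big((g,A),\theta'\big)\ge-t_k\ \text{ for some $A$ with }1\le|A|\le k\Big\}.
\]
\item Find the smallest $k$ for which $\Cc_k\cap\dots\cap\Cc_{\bar K}$ is nonempty, and return a point $\hat\gamma$ of this intersection. Return $\hat\gamma=0$ if there is no such $k$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Theoretical analysis}

Our first assumption describes the groups.
\begin{itemize}
\item[(C)] There is a nonrandom set $A_0\subset\R$ with $|A_0|\le K$ such that $\alpha_i\in A_0$ and $|e_{it}|\le\eta$ almost surely, for all $i,t$.
\end{itemize}
Groups may be arbitrarily close or small, and membership may depend on $W_i$ in any way. The next conditions concern the data and the dimensions of the panel.
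\begin{itemize}
\item[(A1)] The vectors $(U_i,Y_{i1},\dots,Y_{iT})$ are independent across $i$. Given $U_i$, the responses are independent over $t$. For a constant $0<f<\min(\tau,1-\tau)$, their conditional distribution functions satisfy, for all $u>0$,
\[
F_{it}(q_{it}+u)\ge\tau+f\min(u,1),\qquad F_{it}(q_{it}-u)\le\tau-f\min(u,1).
\]
\item[(A2)] For every unit vector $e\in\R^p$, the average over $i$ of the laws of $e^\top W_i$ has a density bounded by $D$.
\item[(G)] $K\le n^{1-\kappa}$ and $T\ge\min(2K-1,\log n)$.
\end{itemize}
The inequalities in (A1) hold if the conditional densities are bounded away from zero near the quantile, as in Gu and Volgushev (2019). No moments, smoothness or identical distributions are needed. Condition (A2) asks for continuous between variation. Condition (G) covers the usual requirement $\log n=o(T)$ as well as some panels of fixed length.

\subsection{Analysis of Algorithm 1}
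The algorithm uses $\tau,f,\eta,\kappa$ and a level $\delta\in(0,1)$. It uses neither $K$ nor $D$.

\begin{theorem}\label{th:upper}
There are constants $C,n_0$ depending only on $(\tau,f,p,\kappa,\delta)$ with the following property. If (C), (A1) and (G) hold and $n\ge n_0$, then $P(\gamma_0\in\Cc_K)\ge1-\delta$. If (A2) holds as well, then with probability at least $1-\delta$ both $\gamma_0$ and $\hat\gamma$ belong to $\Cc_K$ and
\[
\sup_{g\in\Cc_K}\|g-\gamma_0\|\le CD\,(r_K+K^2\eta).
\]
\end{theorem}

Coverage does not require (A2), so it holds even when $\gamma_0$ is not identified.

\subsection{Optimality and the admissible number of groups}
The lower bound already holds in the Gaussian model
\begin{equation}\label{eq:gauss}
Y_{it}=q_{it}+\sigma\{\xi_{it}-\Phi^{-1}(\tau)\},
\end{equation}
where $\sigma>0$ is known and the $\xi_{it}$ are i.i.d.\ standard normal and independent of the $U_i$.

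\begin{theorem}\label{th:lower}
Let $n,T,K\ge1$ and $\eta\ge0$. Fix any laws for the independent regressors such that the first coordinate of each $W_i$ lies in $[0,1]$. Let $0<\eps\le(\sigma r_K+K^2\eta)/200$. Then there are two models of the form \eqref{eq:model}, \eqref{eq:gauss} satisfying (C), with coefficients $0$ and $(\eps,0,\dots,0)^\top$, whose laws for the observed data have total variation distance less than $1/4$.
\end{theorem}

Every estimator thus has error at least $\eps/2$ with probability at least $3/8$ in one of the two models. Likewise, a confidence set with coverage $1-\delta$ in both has diameter at least $\eps$ with probability at least $3/4-2\delta$.

To combine the theorems, fix $\tau,f,p,\kappa$ and $D\ge\sqrt p$. Let $\mathcal P$ be the class of models satisfying (C), (A1) and (A2), and define the minimax error
\[
\mathcal R:=\inf\Big\{\eps>0:\ \text{some estimator $\tilde\gamma$ has }\sup_{\mathcal P}P(\|\tilde\gamma-\gamma_0\|>\eps)\le1/4\Big\}.
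\]

\begin{corollary}\label{cor:rate}
Under (G) and for $n\ge n_0$, we have $\mathcal R\asymp r_K+K^2\eta$, and this has the order \eqref{eq:order}. The implied constants do not depend on $n,T,K,\eta$. Along any sequence with $n\to\infty$ that satisfies (G), an estimator that is consistent uniformly over $\mathcal P$ exists if and only if
\[
\frac{K^4}{T(\log n)^3}\to0\qquad\text{and}\qquad K^2\eta\to0.
\]
\end{corollary}

With one, two and three exact groups the rates are $T^{-1/2}$ times $n^{-1/2}$, $n^{-1/6}$ and $n^{-1/10}$. Once $K\ge\log n$, adding individuals helps only logarithmically. The second condition separates genuine groups from discretization. Arbitrary bounded effects can be approximated with $\eta\asymp1/K$, whereas consistency needs $\eta=o(1/K^2)$.

\subsection{Covariates that vary over time}\label{sec:within}
Now let
\begin{equation}\label{eq:model2}
q_{it}=\alpha_i+W_i^\top\gamma_0+V_{it}^\top\beta_0+e_{it},\qquad\|V_{it}\|\le v,
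\end{equation}
where the observed $V_{i1},\dots,V_{iT}$ are included in $U_i$. The specification of Gu and Volgushev (2019) is the case $\beta_0=\gamma_0$, $\eta=0$, with regressor $X_{it}=W_i+V_{it}$. Then $v$ measures the size of the within variation.

\begin{theorem}\label{th:within}
(i) Assume (C), (A1), (A2), (G) and $n\ge n_0$ in model \eqref{eq:model2}. Let $\check\beta$ be computed from an independent set of individuals and satisfy $P(\|\check\beta-\beta_0\|>\Delta)\le\delta$. Apply Algorithm 1 to $Y_{it}-V_{it}^\top\check\beta$, with $\eta+v\Delta$ in place of $\eta$. With probability at least $1-2\delta$, we have $\gamma_0\in\Cc_K$ and
\[
\|\hat\gamma-\gamma_0\|\le CD\,(r_K+K^2\eta+K^2v\Delta).
\]
(ii) Suppose it is known that $\beta_0=\gamma_0$ and that \eqref{eq:gauss} holds. Fix any laws for the regressors, with $W_i$ as in Theorem~\ref{th:lower}. For every estimator there is a model satisfying (C) in which, with probability greater than $1/4$, its error is at least
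\[
\min\Big\{\frac{\sigma r_K+K^2\eta}{400},\ \frac{\sigma}{4v\sqrt{nT}}\Big\}.
\]
\end{theorem}

A natural $\check\beta$ is a fixed effects estimator from half of the individuals. Suppose that it has the parametric rate $\Delta\asymp1/(v\sqrt{nT})$. Least squares does so under \eqref{eq:gauss} if $e_{it}$ is constant in $t$ and the within variation is of exact order $v$ in every direction. The term $\nu=1$ of \eqref{eq:rate} gives $r_K\ge K^2/\sqrt{nT}$, so the last term in (i) is harmless. When $\beta_0=\gamma_0$, the better of $\check\beta$ and $\hat\gamma$ then matches (ii), and the minimax rate is
\[
\min\big\{1/(v\sqrt{nT}),\ r_K+K^2\eta\big\}.
\]
For example, two exact groups improve on the fixed effects rate if and only if $v=o(n^{-1/3})$.

A slower preliminary estimator often suffices. Under the conditions of their Theorem 3.2, which include $(\log n)^2=o(T)$ and $T$ at most polynomial in $n$, Kato, Galvao and Montes-Rojas (2012) show that fixed effects quantile regression has error $O_P((nT)^{-1/2}+(\log n/T)^{3/4})$. If also $n\le T^b$ for a fixed integer $b$ and $K\ge4b$, the term $\nu=4b$ gives $r_K\gtrsim K^2T^{-5/8}$. For bounded $v$, estimating $\beta_0$ then leaves the rate for $\gamma_0$ unchanged.

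\begin{remark}
These results do not contradict pointwise oracle properties, which keep $K$ and the distances between groups fixed as the sample grows. They describe what a bound on the number of groups delivers by itself. Any further precision has to come from further assumptions.
\end{remark}

\section{Details on computation}\label{sec:comp}

The proof of Lemma~\ref{lem:vc} shows that $S_K$ is constant on the faces of an arrangement of at most $24nK^4$ hyperplanes in $\R^{2(p+K)}$. Thus $\Cc_K$ is a finite union of polyhedra, not necessarily closed, and can be computed in finitely many steps. The construction is semialgebraic in the data, so $\hat\gamma$ can be chosen measurably. Direct enumeration is, however, at least exponential in $K$.

A much simpler estimator loses only a logarithmic factor when $K\ge\log n$. Let $\check Q_i$ be the sample $\tau$-quantile of $Y_{i1},\dots,Y_{iT}$ and put $\bar h:=2\eta+4/(f\sqrt T)$. Let $\tilde\gamma$ maximize
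\[
M(g):=\frac1{n^2}\sum_{i,j}\mathbf 1\big\{|\check Q_i-\check Q_j-(W_i-W_j)^\top g|\le\bar h\big\}.
\]
This criterion counts the pairs of effects that could be fused. It is related to mode regression (Lee, 1989) and to minimum error entropy estimation (Erdogmus and Principe, 2002). For $p=1$ it is maximized by sorting $O(n^2)$ numbers.

\begin{proposition}\label{pr:pairs}
Assume (C), (A1), (A2), $T\ge\log(200K)/(2f^2)$ and $K\le c\sqrt n$, where $c>0$ is a small constant depending only on $(p,\delta)$. Then $\|\tilde\gamma-\gamma_0\|\le140DK^2\bar h$ with probability at least $1-\delta$.
\end{proposition}

The usual least squares grouped estimator $\hat\gamma^{LS}$ minimizes $\sum_i\min_{a\in A}\sum_t(Y_{it}-a-W_i^\top g)^2$ over $(g,A)\in\Theta_K$. It does not attain the minimax rate, even with Gaussian errors and the correct $K$.

\begin{proposition}\label{pr:ls}
Let $W_i$ be uniform on $[0,1]$, $\gamma_0=0$, $\alpha_i=K\lfloor KW_i\rfloor/(25\sqrt T)$ and $Y_{it}=\alpha_i+\xi_{it}$. If $n\to\infty$ and $100\le K=o(\sqrt n)$, then $P\big(|\hat\gamma^{LS}|>K^2/(50\sqrt T)\big)\to1$.
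\end{proposition}

For $K\asymp T^{1/4}\to\infty$, the groups in this example are of order $T^{-1/4}$ apart, far more than the noise level $T^{-1/2}$. Least squares is nevertheless inconsistent, while $\hat\gamma$ is consistent.

\section{Numerical example}

The factor $K^2$ matters at ordinary sample sizes. Consider \eqref{eq:gauss} with $\eta=0$ and any scalar regressors $W_i\in[0,1]$. For $d>0$ let
\begin{equation}\label{eq:vernier}
A=\{0,Kd,\dots,(K-1)Kd\},\qquad B=\{0,-d,\dots,-(K-1)d\}.
\end{equation}
The differences $a-b$ are $0,d,\dots,(K^2-1)d$. Take $d=\sigma/\sqrt{nT}$ and $\eps=(K^2-1)d$. For every $i$ there are $a_i\in A$ and $b_i\in B$ with $|a_i-b_i-\eps W_i|\le d/2$. Compare the model with coefficient $0$ and effects $a_i$ to the model with coefficient $\eps$ and effects $b_i$. Their mean vectors in $\R^{nT}$ are within $\sigma/2$ of each other, so their total variation distance is at most $2\Phi(1/4)-1<0.2$.

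The application in Gu and Volgushev (2019) has $n=51$, $T=34$ and at least $K=16$ selected groups. These values give $\eps>6\sigma$. In a panel of this size, the assumption of 16 groups does not guarantee that between variation can distinguish a zero effect from an effect of six error standard deviations over the range of the regressor. This is a worst-case statement about the dimensions of the panel, not a reanalysis of the data.

\section{Conclusions and future extensions}

A bound on the number of groups can replace instruments for continuous time-invariant regressors. It does so uniformly only while $K=o(T^{1/4}(\log n)^{3/4})$ and the groups are exact up to $o(K^{-2})$.

Several questions remain. Our constants are far from sharp, and Algorithm 1 is a theoretical construction. We do not know whether the factor $(\log n)^{-3/2}$ can be attained in polynomial time. The analysis also assumes conditional independence over time and a known bound on $\eta$. Finally, it would be useful to know the rate under intermediate restrictions on the dependence between membership and regressors.

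\section{Proofs}

Write $\theta_0=(\gamma_0,A_0)$ and recall that $x_i=\alpha_i+W_i^\top\gamma_0$. We use one standard fact about empirical processes. Let $Z_1,\dots,Z_n$ be independent, and let $\mathcal H$ be a suitably measurable class of sets with VC dimension at most $\mathsf v\ge1$. For an absolute constant $C_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:vc}
\sup_{H\in\mathcal H}\Big|\frac1n\sum_i\big(\mathbf 1\{Z_i\in H\}-P(Z_i\in H)\big)\Big|\le C_0\sqrt{\frac{\mathsf v+\log(1/\delta)}n}.
\end{equation}
This follows from Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4 of van der Vaart and Wellner (1996) and the bounded differences inequality. Our classes are semialgebraic, so measurability is not an issue.

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:pfupper}
The argument rests on three lemmas, whose proofs close this subsection. Put $c_0:=f\min(\tau,1-\tau)/8$.

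\begin{lemma}\label{lem:sign}
Assume (C) and (A1).
\begin{enumerate}
\item[(i)] If $y\ne x_i$ and $|y-x_i|\ge2\eta$, then
\[
\sgn(x_i-y)\,\E[\psi_{il}(y)\mid U_i]\ge c_0\min(1,\sqrt m\,|x_i-y|).
\]
\item[(ii)] Let $Q$ be the $\lceil\tau m_0\rceil$-th smallest of $m_0$ responses of individual $i$. If $u>0$ and $u\ge2\eta$, then $P(|Q-x_i|>u\mid U_i)\le2\exp\{-2m_0f^2\min(u/2,1)^2\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:geom}
Let $A,B\subset\R$ with $1\le|A|,|B|\le K$. When $A$ and $B+s$ are disjoint, let $\nu(s)$ be their number of cuts. For $x\in A$, let $u_1\le\dots\le u_{\nu(s)}$ be the distances from $x$ to these cuts.
\begin{enumerate}
\item[(i)] The set of $s$ for which $(A,B+s)$ is not $h$-thin has Lebesgue measure at most $4K^2h$.
\item[(ii)] If $(A,B+s)$ is $h$-thin, then $u_1\ge h/2$ and $u_l\ge l^2h/32$ for all $l$.
\item[(iii)] Suppose that $\nu(s_1)\ge\nu$ and $\nu(s_2)\ge\nu$ for some integer $\nu\ge1$ and some $s_1,s_2$ with $s_2-s_1\ge4K^2h$. Then, for every $s$ such that $(A,B+s)$ is $h$-thin and every $l$,
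\[
u_l\ge\frac{l^3h}{512\,(2K-\nu)}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:vc}
There is $C_1\ge1$, depending only on $(p,\delta)$, such that for any $h,w>0$ and $J\le2K$ the event
\[
\mathcal E_K:=\Big\{\sup_{\theta\in\Theta_K}|S_K(\theta_0,\theta)-\E S_K(\theta_0,\theta)|\le t_K\Big\}
\]
has probability at least $1-\delta/(2K^2)$.
\end{lemma}

With this $C_1$, define
\begin{gather*}
c_1:=\frac{c_0}{1024e^3},\qquad \zeta:=\frac{\kappa}{4\log(1/c_1)},\qquad \zeta':=\frac{\zeta f^2}{\log(8/c_1)},\qquad C_3:=\frac{128\sqrt{\log(8/c_1)}}f,\\
C_2:=\max\big\{864\,C_1^2/c_1^2,\ C_3(4/\zeta')^{3/2}e^{1/\zeta}\big\}.
\end{gather*}
Choose $n_0$ so that $n\ge n_0$ implies $\zeta'\log n\ge6$ and $12t_K\le n^{-\kappa/4}$ for all $K\le n^{1-\kappa}$. With either division into blocks we have $J\le2K$ and $J\le\zeta\log n$. Hence
\begin{equation}\label{eq:c1J}
c_1^J\ge n^{-\kappa/4}\ge12t_K.
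\end{equation}

\medskip\noindent\textbf{Step 1: reduction to a bound on the mean.}
We will show that, for $\theta=(g,B)\in\Theta_K$,
\begin{align}
\E S_K(\theta_0,\theta)&\ge0,\label{eq:pos}\\
\E S_K(\theta_0,\theta)&\ge3t_K\quad\text{if (A2) holds and }\|g-\gamma_0\|\ge16DK^2h.\label{eq:far}
\end{align}
On $\mathcal E_K$, \eqref{eq:pos} gives $\gamma_0\in\Cc_K$. For $\theta$ as in \eqref{eq:far} we get $S_K(\theta,\theta_0)=-S_K(\theta_0,\theta)\le-2t_K$, whatever $B$ is, so $g\notin\Cc_K$. Thus $\Cc_K$ lies within $16DK^2h=D(64K^2\eta+16C_2r_K)$ of $\gamma_0$.

The assumptions also hold with any $k\in\{K,\dots,\bar K\}$ in place of $K$. With probability at least $1-\sum_k\delta/(2k^2)\ge1-\delta$, all the corresponding events $\mathcal E_k$ occur. Then $\gamma_0\in\Cc_K\cap\dots\cap\Cc_{\bar K}$. The index selected by Algorithm 1 is therefore at most $K$, and $\hat\gamma\in\Cc_K$.

\medskip\noindent\textbf{Step 2: the mean for one individual.}
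Put $s_i=W_i^\top(g-\gamma_0)$. The pair $(P_i(\theta_0),P_i(\theta))$ is a translate of $(A_0,B+s_i)$. Suppose that it is $h$-thin, that $x_i\in I_i$, and that $I_i$ contains at most $J$ cuts. Given $(U_i,I_i)$, the cuts are fixed and the blocks are independent. Each cut is at distance at least $h/2\ge2\eta$ from $x_i$. Since $\chi(x_i)=1$, \eqref{eq:chi} gives $\chi_{I_i}=\prod_l\sgn(x_i-z_l)$. By Lemma~\ref{lem:sign}(i),
\begin{equation}\label{eq:prod}
\E[\phi_i(\theta_0,\theta)\mid U_i,I_i]\ \ge\prod_{\text{cuts }z\in I_i}c_0\min(1,\sqrt m\,|x_i-z|).
\end{equation}
Every factor on the right lies in $(0,1]$.

Let $\Pi$ be the average of the laws of $s_1,\dots,s_n$. Under the conditions of \eqref{eq:far}, $\Pi$ has density at most $1/(16K^2h)$. Lemma~\ref{lem:geom}(i) then gives
\begin{equation}\label{eq:thin}
\Pi\{s:(A_0,B+s)\text{ is $h$-thin}\}\ge3/4.
\end{equation}

\medskip\noindent\textbf{Step 3: many groups.}
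By (G), $T\ge\zeta\log n\ge2J$, so $m\ge T/(4J)$. Take $\nu=\min(K,\lceil\log n\rceil)$ in \eqref{eq:rate}. Then $2K-\nu\ge K$ and $(\zeta/2)\log n\le\nu\le4J/\zeta'$. Therefore
\begin{equation}\label{eq:C3}
\sqrt T J^{3/2}h\ge C_2(\zeta'/4)^{3/2}e^{-1/\zeta}\ge C_3.
\end{equation}

Suppose that the pair is thin and $x_i\in I_i$. All cuts in $I_i$ are within $2w=J^2h/32$ of $x_i$, so there are at most $J$ of them by Lemma~\ref{lem:geom}(ii). Moreover $\sqrt mJ^2h/32\ge C_3/64\ge1$. Using Lemma~\ref{lem:geom}(ii) again and $J!\ge(J/e)^J$, the product in \eqref{eq:prod} is at least
\[
\prod_{l=1}^Jc_0(l/J)^2\ge(c_0/e^2)^J\ge c_1^J.
\]

Next we bound the probability that the window misses $x_i$. We have $w\ge2\eta$ because $J\ge6$. By \eqref{eq:C3}, $Tf^2w^2/4\ge J\log(8/c_1)$. By the choice of $\zeta'$, also $Tf^2\ge J\log(8/c_1)$. Lemma~\ref{lem:sign}(ii) gives
\[
P(x_i\notin I_i\mid U_i)\le2(c_1/8)^J\le c_1^J/4.
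\]
Since $|\phi_i|\le1$, it follows that $\E[\phi_i(\theta_0,\theta)\mid U_i]\ge\frac34c_1^J-\frac14c_1^J=c_1^J/2$ when the pair is thin. Otherwise $\phi_i=0$. This proves \eqref{eq:pos}. Together with \eqref{eq:thin} and \eqref{eq:c1J}, it also proves \eqref{eq:far}.

\medskip\noindent\textbf{Step 4: few groups.}
Now $I_i=\R$ and there are at most $J=2K-1$ cuts, so \eqref{eq:prod} gives \eqref{eq:pos}. By (G), $T\ge J$ and $m\ge T/(2J)$.

For \eqref{eq:far}, note that $\nu(s)\in\{1,\dots,J\}$ is defined for $\Pi$-almost every $s$. Let $\nu$ be an integer median of $\nu(s)$ under $\Pi$. The set $\{s:\nu(s)\ge\nu\}$ has Lebesgue measure at least $8K^2h$. It therefore contains two points at distance at least $4K^2h$, and Lemma~\ref{lem:geom}(iii) applies.

By \eqref{eq:thin}, the shifts $s$ for which the pair is thin and $\nu(s)\le\nu$ have $\Pi$-probability at least $1/4$. For these shifts the product in \eqref{eq:prod} is at least
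\[
\prod_{l=1}^{\nu}c_0\Big(\frac lJ\Big)^3\min\Big(1,\frac{\sqrt mJ^3h}{512(2K-\nu)}\Big)\ \ge\ c_1^J\min(1,y)^{\nu},\qquad y:=\frac{\sqrt T K^{5/2}h}{2K-\nu}.
\]
Put $\bar\nu=\max(\nu,K)$. Then $J/2\le\bar\nu\le J$ and $2K-\bar\nu\ge(2K-\nu)/2$. The term $\bar\nu$ of \eqref{eq:rate} gives $y\ge(C_2/6)\,n^{-1/(2\bar\nu)}$. Since $\nu\le\bar\nu$ and $c_1\sqrt{C_2/6}\ge12C_1$,
\[
c_1^J\min(1,y)^{\nu}\ge c_1^J\min\{1,(C_2/6)^{J/2}n^{-1/2}\}\ge\min\{c_1^J,(12C_1)^Jn^{-1/2}\}\ge12t_K.
\]
The last step uses \eqref{eq:c1J} and $\sqrt{K\log(2K)}\le K\le2^{J-1}$. All other shifts contribute a nonnegative amount, so \eqref{eq:far} follows. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:sign}.}
Condition on $U_i$, and let $N(y)$ be the number of responses in the block that are at most $y$.

(i) We have $Q_{il}\le y$ if and only if $N(y)\ge R_{il}$. Hence $\E\psi_{il}(y)=\E\sgn(N-N(y))$ for an independent $N\sim\mathrm{Bin}(m,\tau)$, with $\sgn0=0$. Suppose that $y<x_i$; the other case is symmetric. Since $q_{it}-y\ge(x_i-y)/2$, we have
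\[
F_{it}(y)\le\pi:=\tau-f\min\{(x_i-y)/2,1\}.
\]
By stochastic ordering, $\E\psi_{il}(y)\ge\E\sgn(N-N')$ with $N'\sim\mathrm{Bin}(m,\pi)$ independent of $N$. The difference $N-N'$ is a sum of $m$ i.i.d.\ terms in $\{-1,0,1\}$. A term is nonzero with probability $\omega=\tau(1-\pi)+\pi(1-\tau)\ge\min(\tau,1-\tau)$. Given that it is nonzero, its mean is $\mu=(\tau-\pi)/\omega\ge\tau-\pi$.

Let $G_k(\mu)$ be the expected sign of a sum of $k$ i.i.d.\ signs with mean $\mu$. For odd $k=2j+1$, we have $G_k(0)=0$, $G_{k+1}=G_k$ and
\[
G_k'(\mu)=k\binom{2j}j4^{-j}(1-\mu^2)^j.
\]
Here $\binom{2j}j4^{-j}\ge(2k)^{-1/2}$, and $(1-\mu^2)^j\ge1/2$ for $0\le\mu\le k^{-1/2}$. Thus $G_k(\mu)\ge2^{-3/2}\min(1,\sqrt k\mu)$ for odd $k$. For all $0\le k\le m$ we obtain
\[
G_k(\mu)\ge\tfrac14\min(1,\sqrt k\mu)\ge\tfrac k{4m}\min(1,\sqrt m\mu).
\]
Averaging over $k\sim\mathrm{Bin}(m,\omega)$ gives $\E\sgn(N-N')\ge(\omega/4)\min\{1,\sqrt m(\tau-\pi)\}$. This is at least $c_0\min(1,\sqrt m|x_i-y|)$.

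(ii) If $Q>x_i+u$, then $N(x_i+u)<\tau m_0$. If $Q<x_i-u$, then $N(x_i-u)\ge\tau m_0$. In each case the count deviates from its mean by at least $m_0f\min(u/2,1)$, and Hoeffding's inequality applies. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:geom}.}
(i) This is the covering argument behind the Hardy--Littlewood maximal inequality. The pair fails to be thin exactly when, for some $l\ge1$, the interval $(s-lh,s+lh)$ contains at least $l$ of the differences $a-b$, counted with multiplicity. The set of such $s$ is open. Any compact subset is covered by finitely many of these intervals, and in a minimal subcover no point lies in more than two of them. Each interval has length at most $2h$ times the number of differences it contains. The total length is therefore at most $2h\cdot2K^2$.

(ii) A cut is the midpoint of a gap of length at least $h$, so $u_1\ge h/2$. Among the $l$ nearest cuts, some $k\ge l/2$ lie on the same side of $x$, say the right. The farthest of them is the midpoint of points $y<y'$ with $y\ge x$, so $y'\le x+2u_l$. Hence $[x,x+2u_l]$ contains $k+1$ points that alternate between $A$ and $B+s$. They form at least $k^2/4$ pairs in $A\times(B+s)$, each at distance at most $2u_l$. Thinness gives $2u_l\ge k^2h/4\ge l^2h/16$.

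(iii) Put $\Lambda=2K-\nu$, and let $N_A(y)$ and $N_B(y)$ count the points of $A$ and $B$ in $(-\infty,y]$. For $k=1,2$, the set $A\cup(B+s_k)$ contains $\nu+1$ alternating points and at most $\Lambda-1$ others. Therefore
\[
|N_A(y)-N_B(y-s_k)|\le\Lambda\qquad\text{for all }y.
\]
Comparing $k=1$ with $k=2$ gives
\[
N_B(y-s_1)-N_B(y-s_2)\le2\Lambda,\qquad N_A(y+s_2)-N_A(y+s_1)\le2\Lambda.
\]
So, for any $s$, an interval $(y,y+4K^2h]$ contains at most $4\Lambda$ points of $A\cup(B+s)$. There is such a point between any two cuts. Hence $(x-u_l,x+u_l]$ contains at least $l-1$ points, and
\[
l\le1+4\Lambda\Big(\frac{2u_l}{4K^2h}+1\Big)\le8\Lambda\Big(\frac{u_l}{4K^2h}+1\Big).
\]
If $l\ge16\Lambda$, this and $l\le2K$ give $u_l\ge K^2hl/(4\Lambda)\ge l^3h/(16\Lambda)$. If $l<16\Lambda$, part (ii) gives $u_l\ge l^2h/32\ge l^3h/(512\Lambda)$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:vc}.}
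Represent $\theta$ by a vector in $\R^{p+K}$, allowing repeated effects. The variable $\phi_i(\theta_0,\theta)$ is a function of $\theta$ and $Z_i=(W_i,(Q_{il})_l)$, and the $Z_i$ are independent. List the elements of $P_i(\theta_0)$ and $P_i(\theta)$, with repetitions, as $y_1,\dots,y_{2K}$. For fixed $Z_i$, the value of $\phi_i$ is determined by the signs of
\[
y_j-y_k-lh\ \ (0\le l\le K^2),\qquad\frac{y_j+y_k}2-Q_{il}\ \ (1\le l\le J),\qquad\frac{y_j+y_k}2-Q_{i0}\pm w.
\]
The last type occurs only with many groups, and an infinite $Q_{il}$ gives a constant sign. These are at most $24K^4$ affine functions of $\theta$.

A family of $N\ge d$ affine functions on $\R^d$ has at most $\sum_{k\le d}2^k\binom Nk\le(2eN/d)^d$ sign vectors. Suppose that the sets $\{\phi_i=1\}$, indexed by $\theta$, shatter $\mathsf v\ge d:=p+K$ points. Then $2^{\mathsf v}\le(48eK^4\mathsf v/d)^d$, so $\mathsf v\lesssim(p+K)\log(2K)$. The same holds for the sets $\{\phi_i=-1\}$. Apply \eqref{eq:vc} to both classes at level $\delta/(4K^2)$. \hfill$\Box$

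\subsection{Proof of Theorem~\ref{th:lower}}
We need the following form of the usual moment matching bound.

\begin{lemma}\label{lem:mm}
Let $y_0<\dots<y_\nu$ with $\nu\ge1$ and $y_\nu-y_0\le\rho:=\sqrt\nu\,n^{-1/(2\nu)}/10$. There are probability measures $\mu$ on the points with even index and $\mu'$ on those with odd index such that
\[
\mathrm{KL}\big(\mu*N(0,1),\,\mu'*N(0,1)\big)\le1/(9n).
\]
\end{lemma}

The assumption on $\eps$ implies that $\eps<\sigma r_K/160$ or $\eps<2K^2\eta$. Put $s_i=\eps W_{i1}\in[0,\eps]$.

\medskip\noindent\textbf{Case 1: $\eps<2K^2\eta$.}
Take $A,B$ as in \eqref{eq:vernier} with $d=2\eta$. For each $i$ there are $a_i\in A$ and $b_i\in B$ with $0\le b_i+s_i-a_i<2\eta$. Use the effects $a_i$ in the first model and $b_i$ in the second. In both, choose $e_{it}$ so that $q_{it}=(a_i+b_i+s_i)/2$. Then (C) holds and the two laws coincide.

\medskip\noindent\textbf{Case 2: $\eps<\sigma r_K/160$.}
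Take $e_{it}=0$. A term of \eqref{eq:rate} with even index is at most four times the next term. We can therefore choose an odd $\nu=2\ell-1$ whose term is at least a quarter of the maximum. Define
\[
d=\frac{\sigma\sqrt\nu\,n^{-1/(2\nu)}}{10\,\ell\sqrt T},\qquad H=(K-\ell+1)d,\qquad L=\lfloor K/\ell\rfloor,
\]
and, with integer indices,
\[
A=\{kH+jd:\ 0\le k<L,\ 0\le j<\ell\},\qquad B=\{jd:\ \ell-K\le j<\ell\}.
\]
Both sets have at most $K$ elements. Since $L\ge K/(2\ell)$, $K-\ell+1\ge(2K-\nu)/2$ and $\ell\le\nu$,
\[
LH\ge\frac{\sigma K(2K-\nu)\,n^{-1/(2\nu)}}{40\,\nu^{3/2}\sqrt T}\ge\frac{\sigma r_K}{160}>\eps.
\]
Thus every $s\in[0,\eps]$ can be written as $s=kH+j_0d+u$, with integers $0\le k<L$ and $0\le j_0\le K-\ell$ and with $0\le u<d$. For $0\le j<\ell$ we have
\[
kH+jd\in A,\qquad kH+jd+u=(j-j_0)d+s\in B+s.
\]
If $u=0$, let $\mu_s=\mu_s'$ be the point mass at $kH$. If $u>0$, these $\nu+1$ points alternate between $A$ and $B+s$ and span less than $\ell d$. After scaling by $\sqrt T/\sigma$, Lemma~\ref{lem:mm} applies. It gives laws $\mu_s$ on $A$ and $\mu_s'$ on $B+s$ whose convolutions with $N(0,\sigma^2/T)$ have divergence at most $1/(9n)$.

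Given the regressors, draw the effects independently. In the first model let $\alpha_i\sim\mu_{s_i}$, and in the second let $\alpha_i+s_i\sim\mu'_{s_i}$. The individual time averages are sufficient, so the divergence between the two laws of the data is at most $1/9$. By Pinsker's inequality their total variation distance is at most $\sqrt{1/18}<1/4$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:mm}.}
The divided difference weights $\prod_{j\ne k}(y_k-y_j)^{-1}$ alternate in sign and annihilate polynomials of degree less than $\nu$. Normalizing their absolute values on the even and on the odd points gives $\mu,\mu'$ with equal moments up to order $\nu-1$.

Translate so that $\mu'$ has mean zero. Both laws are then supported in $[-\rho,\rho]$. Let $\varphi$ be the standard normal density. By Jensen's inequality $\mu'*\varphi\ge e^{-\rho^2/2}\varphi$. Also $\int\varphi(z-y)\varphi(z-y')/\varphi(z)\,dz=e^{yy'}$. Bounding KL by the chi-square divergence and expanding $e^{yy'}$, we get
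\[
\mathrm{KL}\le e^{\rho^2/2}\sum_{j\ge\nu}\frac{\big(\int y^j\,d(\mu-\mu')\big)^2}{j!}\le\frac{4e^{3\rho^2/2}\rho^{2\nu}}{\nu!}\le\frac4n\Big(\frac{e^{1.015}}{100}\Big)^{\nu}\le\frac1{9n}.
\]
Here we used $\rho^2\le\nu/100$ and $\nu!\ge(\nu/e)^\nu$. \hfill$\Box$

\subsection{Proofs of the remaining results}\

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:rate}.}
The uniform law on $[0,1]^p$ satisfies (A2) with $D=\sqrt p$. Model \eqref{eq:gauss} satisfies (A1) for a sufficiently small $\sigma$ depending only on $(\tau,f)$. Theorem~\ref{th:lower} and Theorem~\ref{th:upper} with $\delta=1/4$ therefore give $\mathcal R\asymp r_K+K^2\eta$.

To evaluate $r_K$, write $\lambda=\log n$. Since $\sup_{\nu>0}\nu^{-3/2}e^{-\lambda/(2\nu)}\asymp\lambda^{-3/2}$, we always have
\begin{equation}\label{eq:always}
r_K\lesssim K^2/\sqrt{T\lambda^3}.
\end{equation}
For $K\ge\lambda$, the term $\nu=\lceil\lambda\rceil$ gives the reverse bound.

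For $K\le\lambda$, put $J=2K-1$, $j=J-\nu$ and $y=j/\nu$. The term with index $\nu$ in the maximum in \eqref{eq:rate} equals
\[
KJ^{-3/2}n^{-1/(2J)}\cdot(1+j)(1+y)^{3/2}e^{-y\lambda/(2J)}.
\]
As $\lambda/J\ge1/2$, the factor $(1+y)^{3/2}e^{-y\lambda/(4J)}$ is bounded. As $j\le Jy$, we have $(1+j)e^{-y\lambda/(4J)}\lesssim1+K^2/\lambda$. Conversely, $j=\lfloor K^2/(2\lambda)\rfloor$ gives $\nu\ge K$, $y\lambda/(2J)\le1/4$ and $1+j\asymp1+K^2/\lambda$. This proves \eqref{eq:order}.

The two conditions for consistency are sufficient by \eqref{eq:always} and Theorem~\ref{th:upper}, letting $\delta\to0$ slowly enough. By Theorem~\ref{th:lower}, it is necessary that $K^2\eta\to0$ and $r_K\to0$. Suppose that $K^4/(T\lambda^3)\ge c>0$ along a subsequence. If $K\ge\lambda$, then $r_K\gtrsim\sqrt c$. If $K<\lambda$, then $K\le T$ by (G), so both $K/T$ and $(K/\lambda)^3$ are at least $c$. The term $\nu=K$ gives $r_K\ge\sqrt{K/T}\,e^{-\lambda/(2K)}$, which is again bounded away from zero. \hfill$\Box$

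\bigskip\noindent\textbf{Proof of Theorem~\ref{th:within}.}
(i) Condition on $\check\beta$ with $\|\check\beta-\beta_0\|\le\Delta$. The adjusted responses satisfy \eqref{eq:model} and (A1), with $e_{it}$ replaced by $e_{it}-V_{it}^\top(\check\beta-\beta_0)$. This is bounded by $\eta+v\Delta$, so Theorem~\ref{th:upper} applies.

(ii) Let $\eps$ be twice the displayed minimum. Let $P_0,P_1$ be the laws from Theorem~\ref{th:lower}, extended with $\beta_0=0$. Obtain $P_2$ from $P_1$ by setting $\beta_0=(\eps,0,\dots,0)^\top$. Given the regressors and effects, this moves the Gaussian mean vector by at most $\eps v\sqrt{nT}\le\sigma/2$. Hence $P_1$ and $P_2$ are within $0.2$ in total variation, and $P_0$ and $P_2$ are less than $1/2$ apart. Both $P_0$ and $P_2$ satisfy $\beta_0=\gamma_0$. Their probabilities of an error of at least $\eps/2$ therefore sum to more than $1/2$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~\ref{pr:pairs}.}
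Lemma~\ref{lem:sign}(ii) and the condition on $T$ give
\begin{equation}\label{eq:tail}
P(|\check Q_i-x_i|>u\mid U_i)\le2e^{-8u^2/\bar h^2}+1/(100K)\qquad\text{for }u\ge\bar h.
\end{equation}
Note that $n\ge c^{-2}$. For small $c$, Hoeffding's inequality shows that, with probability at least $1-\delta/2$, at least half of the residuals $\check Q_i-W_i^\top\gamma_0$ lie within $\bar h$ of $A_0$. These are covered by $2K$ intervals of length $\bar h$. The Cauchy--Schwarz inequality then gives $M(\gamma_0)\ge1/(8K)$.

Let $\|g-\gamma_0\|\ge140DK^2\bar h$. Put $\Psi(z)=1$ for $|z|\le3\bar h$ and $\Psi(z)=2e^{-2z^2/\bar h^2}$ otherwise, so that $\int\Psi\le7\bar h$. Fix $y\in\R$ and let $z=x_i-W_i^\top g-y$. If $|z|>3\bar h$ and $|\check Q_i-W_i^\top g-y|\le\bar h$, then $|\check Q_i-x_i|>|z|/2$. By \eqref{eq:tail} and (A2),
\begin{align*}
\frac1n\sum_iP(|\check Q_i-W_i^\top g-y|\le\bar h)&\le\sum_{a\in A_0}\frac1n\sum_i\E\Psi\big(a-y-W_i^\top(g-\gamma_0)\big)+\frac1{100K}\\
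&\le\frac{7KD\bar h}{\|g-\gamma_0\|}+\frac1{100K}\le\frac{0.06}K.
\end{align*}
These events are slabs in $(W_i,\check Q_i)$, a class with VC dimension $O(p)$. By \eqref{eq:vc}, for small $c$ their empirical frequencies are all at most $0.12/K$ with probability at least $1-\delta/2$. Since $M(g)$ is an average of such frequencies, $M(g)<M(\gamma_0)$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~\ref{pr:ls}.}
Let $c=1/25$ and $g_*=cK^2/\sqrt T$. Put $Z_i(g)=\sqrt T(\bar Y_i-W_ig)$, where $\bar Y_i$ is the time average. The estimator minimizes
\[
\mathcal L(g)=\min_{|A|\le K}\frac1n\sum_i\mathrm{dist}(Z_i(g),A)^2.
\]
Write $KW_i=k_i+u_i$, where $k_i$ is uniform on $\{0,\dots,K-1\}$ and independent of $u_i\in[0,1)$. With independent standard normal $\xi_i$,
\[
Z_i(g)=(cK-g\sqrt T/K)\,k_i-(g\sqrt T/K)\,u_i+\xi_i .
\]
At $g=g_*$ this equals $\xi_i-cKu_i$. Let $A$ consist of the midpoints of $K$ equal cells of $[-2cK,cK]$. The distance to $A$ is at most $3c/2$ if $|\xi_i|\le cK$, and at most $|\xi_i|$ otherwise. We have $cK\ge4$, $9c^2/4=0.0036$ and $\E[\xi_i^2\mathbf 1\{|\xi_i|>4\}]<0.0012$. Hence $\mathcal L(g_*)<0.005$ with probability tending to one.

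If $|g|\le g_*/2$, the coefficient of $k_i$ is at least $cK/2\ge2$. The density of $Z_i(g)$ is then at most $(\varphi(0)+1/2)/K\le1/K$. By \eqref{eq:vc} and $K=o(\sqrt n)$, with probability tending to one, every interval of length $1/4$ contains at most $n/(2K)$ of the $Z_i(g)$, simultaneously for all such $g$. For any $A$ with $|A|\le K$, at least half of the $Z_i(g)$ are then farther than $1/8$ from $A$. Thus $\mathcal L(g)\ge1/128>\mathcal L(g_*)$, and every minimizer satisfies $|\hat\gamma^{LS}|>g_*/2$. \hfill$\Box$

\end{document}
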